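# Mutual information in the weak-signal limit: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the mutual information carried by a weak input is, to second order, half the trace of the Fisher information matrix times the input covariance matrix. The number of channel uses is fixed, and the channel may have memory. We assume that the square root of the channel density is differentiable at the operating point, and Lipschitz at that point with a square-integrable constant. The formula then holds uniformly over all inputs of vanishing amplitude. The proof consists of one inequality, obtained by expanding $x\ln x$ about the largest value of the likelihood, and one application of dominated convergence. The Lipschitz condition is exactly what dominated convergence requires, and an example shows that smoothness alone is insufficient. Under the same assumptions, the formula extends to every rescaled zero-mean input of finite power if and only if the Kullback–Leibler divergence from the operating point is quadratically bounded.

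## I. Introduction

Mutual information measures how much the output of a noisy system reveals about its input [1]. It can seldom be evaluated exactly, but for weak inputs it takes the simple form

$$I(\Theta;R)\approx\tfrac12\operatorname{tr}[\mathbf J\,\mathbf C_\Theta],$$

where $\mathbf J$ is the Fisher information matrix of the channel and $\mathbf C_\Theta$ is the input covariance matrix. This is the main result of Kostal [2]; see also [3]. Weak-signal theorems of this kind go back to Ibragimov and Khas'minskii [4] and to Prelov and van der Meulen [5], whose hypotheses we do not compare with ours. Related results concern capacity per unit cost [6], Gaussian noise with finite-power inputs [7], and fixed finite constellations [8].

The derivation in [2] expands two functions to second order in the input, with a separate lemma for the logarithm of the output density. The unwanted terms are then removed by two normalization identities. Shorter calculations of the same type were given by Corduneanu and Jaakkola [9], for finitely many outputs, and by Prasad [10], at the level of formal series. For additive noise, Rioul [11] obtains the formula quickly by quoting the quadratic expansion of the Kullback–Leibler (KL) divergence [12]. A complete proof along any of these lines must also control the integral of the remainder over the outputs. This is delicate because the likelihood ratios are unbounded.

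In this paper we expand in the *value* of the likelihood, and we do so about its largest value. The likelihood ratio then lies in $[0,1]$, where a single power series converges everywhere. The resulting inequality gives both the leading term and the majorant needed for integration. No second derivatives, normalization identities or quoted expansions are used.

We do state an integrability condition that is not written in [2], and a growth condition for the power limit. Section III C shows that neither can be omitted.

Several ingredients are classical. The link between Jensen gaps and Fisher information appears in [13], and the lower bound in our Lemma 1 is a case of Hölder's refinement of Jensen's inequality [14]. Other bounds on the same gap are given in [15]. The maximized likelihood serves as a reference density in universal coding [16], and placing regularity conditions on the root density follows Le Cam [17]. Our contribution is the argument that combines them.

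## II. Measures of information

We consider $n$ channel uses, with $n$ fixed. The input is a random vector $\Theta\in\mathbb R^n$. The response $R$ has a jointly measurable conditional density $f(r|\theta)$ with respect to a $\sigma$-finite measure $dr$, so it may be discrete or continuous. We assume neither stationarity nor any factorization of $f$. Angle brackets denote the average over the input, and $\|\cdot\|$ is the maximum norm.

Put $d(u,v)=u\ln(u/v)-u+v\ge0$, with the usual conventions at zero. The KL divergence of two probability densities is $D_{\rm KL}[f\,\|\,p]=\int d(f,p)\,dr$, and the mutual information (MI) is

$$I(\Theta;R)=\big\langle D_{\rm KL}[f(\cdot|\Theta)\,\|\,p]\big\rangle,\qquad p(r)=\langle f(r|\Theta)\rangle. \tag{1}$$

For a random variable $F\ge0$ with finite mean, let

$$\operatorname{Ent}F=\langle F\ln F\rangle-\langle F\rangle\ln\langle F\rangle=\big\langle d(F,\langle F\rangle)\big\rangle .$$

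Since $d\ge0$, the two integrations in Eq. (1) may be exchanged, which gives

$$I(\Theta;R)=\int\operatorname{Ent}F_r\,dr,\qquad F_r=f(r|\Theta). \tag{2}$$

Fix an operating point $\theta_0$. Write $f_0=f(r|\theta_0)$, and let $\nabla f$ be the gradient in $\theta$ at $\theta_0$. The Fisher information matrix is

$$\mathbf J=\int_{f_0>0}\frac{\nabla f\,(\nabla f)^{\mathsf T}}{f_0}\,dr. \tag{3}$$

We impose two conditions, for all $r$ outside a null set.

**(A)** The function $\theta\mapsto\sqrt{f(r|\theta)}$ is differentiable at $\theta_0$.

**(B)** For all $\theta$ in a fixed neighborhood of $\theta_0$,

$$\big|\sqrt{f(r|\theta)}-\sqrt{f_0}\big|\le L(r)\,\|\theta-\theta_0\|,\qquad\text{where }\int L^2\,dr<\infty .$$

Where $f_0>0$, condition (A) just says that $f$ is differentiable at $\theta_0$. It is therefore weaker than what is used in [2], where $f$ has two continuous derivatives and $\ln f_0$ is finite. Where $f_0=0$, the root density has a minimum at $\theta_0$, and (A) says that $f(r|\theta)=o(\|\theta-\theta_0\|^2)$.

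Condition (B) follows from the mean value theorem if, near $\theta_0$, the density is positive and differentiable and the Fisher integrand $\|\nabla_\theta f(r|\theta)\|^2/f(r|\theta)$ has an integrable bound independent of $\theta$.

Letting $\theta\to\theta_0$ in the direction $x$ in (B) gives, where $f_0>0$,

$$(x^{\mathsf T}\nabla f)^2/f_0\le4L^2\|x\|^2. \tag{4}$$

In particular, $\mathbf J$ is finite.

## III. Information carried by weak inputs

### A. Limit of small amplitude

The main result, Eq. (10) of [2], takes the following precise form.

**Theorem 1.** *Assume (A) and (B). As $\Delta\to0$,*

$$I(\Theta;R)=\tfrac12\operatorname{tr}[\mathbf J\,\mathbf C_\Theta]+o(\Delta^2), \tag{5}$$

*uniformly over all input distributions with $\|\Theta-\theta_0\|\le\Delta$.*

The complete proof is Appendix A. The input need not have a density, and its mean need not be $\theta_0$.

Uniformity allows us to optimize over the input. The trace in Eq. (5) is at most $\langle(\Theta-\theta_0)^{\mathsf T}\mathbf J(\Theta-\theta_0)\rangle$, and this convex quadratic form is largest at a vertex $\theta_0+\Delta s$ of the cube. The equiprobable input $\theta_0\pm\Delta s$ attains the bound. Hence, for fixed $n$,

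$$\sup I(\Theta;R)=\frac{\Delta^2}{2}\max_{s\in\{-1,1\}^n}s^{\mathsf T}\mathbf Js+o(\Delta^2).$$

For $n=1$ we recover the memoryless capacity $J\Delta^2/2+o(\Delta^2)$ of [2].

### B. Limit of small power

Now let the channel be defined for all $\theta\in\mathbb R^n$. As in [2], we rescale a fixed and possibly unbounded input. Large input values can then occur, so a global condition is needed.

**(C)** For some $K<\infty$ and all $\theta$, we have $D_{\rm KL}[f(\cdot|\theta)\,\|\,f_0]\le K\|\theta-\theta_0\|^2$.

**Theorem 2.** *Assume (A), (B) and (C). Let $\Theta=\theta_0+\varepsilon X$, where $X$ is a fixed random vector with zero mean and finite second moments. As $\varepsilon\to0$,*

$$I(\Theta;R)=\frac{\varepsilon^2}{2}\operatorname{tr}[\mathbf J\,\mathbf C_X]+o(\varepsilon^2). \tag{6}$$

This is the small power formula of [2]. It is proved in Appendix B.

### C. Role of the assumptions

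The proofs do not depend on this subsection. It explains why (B) and (C) appear.

*Smoothness alone is insufficient.* Take $n=1$ and $\theta_0=0$. Let $h$ be a smooth function with $0\le h\le\frac12$ and $h(1)=\frac12$ that vanishes outside $[\frac12,2]$. On the outputs $\pm1,\pm2,\dots$ define

$$f(\pm k|\theta)=2^{-k-1}\,[1\pm h(2^k\theta)].$$

These probabilities are positive and smooth. At each $\theta$ only finitely many of them have nonzero derivatives, and these cancel in pairs. Thus the regularity conditions written in [2], namely $\sum_r\partial_\theta f=\sum_r\partial_\theta^2f=0$, hold everywhere. The Fisher information is finite everywhere and is zero at $\theta_0$.

Now take the equiprobable input $\pm\Delta$ with $\Delta=2^{-k}$. The variable $F_k$ takes the values $\Delta/2$ and $3\Delta/4$, so Lemma 1 below gives $I\ge\operatorname{Ent}F_k\ge\Delta/96$. Hence Eq. (5) fails.

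*Condition (B) is equivalent to domination.* Appendix A shows that (B) gives $\operatorname{Ent}F_r\le\Delta^2M(r)$, with one integrable $M$, for all inputs of small amplitude $\Delta$. Conversely, suppose that such an $M$ exists. Applying Lemma 1 to the input equiprobable on $\theta_0$ and $\theta$, and writing $u=f(r|\theta)$, we get

$$\|\theta-\theta_0\|^2M\ge\frac{(u-f_0)^2}{8\max(u,f_0)}\ge\frac18\big(\sqrt u-\sqrt{f_0}\big)^2,$$

where $0/0$ is read as $0$. This is (B) with $L^2=8M$. So (B) holds whenever the integration over outputs in [2] can be justified by a majorant common to all inputs.

*Condition (C) is necessary.* Assume (A) and (B), take $\theta_0=0$, and suppose that (C) fails. For $k\ge1$ choose $\theta_k\ne0$ with

$$D_{\rm KL}[f(\cdot|\theta_k)\,\|\,f_0]>4^k\|\theta_k\|^2. \tag{7}$$

By (B), the Cauchy–Schwarz inequality and the trivial bound $2$, there is a $c$ such that $\int|f(r|\theta)-f_0|\,dr\le c\|\theta\|$ for all $\theta$. Every input $\varepsilon X$ with $\langle\|X\|^2\rangle=1$ therefore has $\int|p-f_0|\,dr\le c\varepsilon$.

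By Fatou's lemma, the divergence is lower semicontinuous in $L^1$. So we can choose $0<\varepsilon_k\le\min(1/k,\|\theta_k\|)$ such that Eq. (7) remains true with $f_0$ replaced by any density within $c\varepsilon_k$ of it.

Give $X$ the mass $2^{-k-1}\varepsilon_k^2/\|\theta_k\|^2$ at each of the points $\pm\theta_k/\varepsilon_k$, and put the remaining mass at $0$. Then $\langle X\rangle=0$ and $\langle\|X\|^2\rangle=1$. At $\varepsilon=\varepsilon_k$, the value $\Theta=\theta_k$ alone contributes at least $2^{k-1}\varepsilon_k^2$ to Eq. (1). Hence Eq. (6) fails.

## IV. Application to selected channels

### A. Gaussian noise with memory

Let $R=\Theta+Z$ with $Z\sim\mathcal N(0,\mathbf C_Z)$ and $\mathbf C_Z$ nonsingular. This includes the AR(1) and MA(1) models of [2]. For bounded $\theta$, the Fisher integrand is at most $c_1e^{-c_2\|r\|^2}$ with positive constants $c_1,c_2$, so (A) and (B) hold. The divergence in (C) equals $\frac12(\theta-\theta_0)^{\mathsf T}\mathbf C_Z^{-1}(\theta-\theta_0)$. Both theorems apply, with $\mathbf J=\mathbf C_Z^{-1}$.

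### B. Gamma model of interspike intervals

The neuronal model considered in [2] has $f(r|\theta)=r^{\kappa-1}e^{-r/\theta}/[\theta^\kappa\Gamma(\kappa)]$. For $\theta_0/2\le\theta\le2\theta_0$, its Fisher integrand $f(r|\theta)(r-\kappa\theta)^2/\theta^4$ is bounded by a multiple of $(1+r)^2r^{\kappa-1}e^{-r/(2\theta_0)}$. Theorem 1 applies, with $J=\kappa/\theta_0^2$.

### C. Bounded noise

Let $\theta_0=0$ and $f(r|\theta)=g(r-\theta)^2$, where $g(z)=\cos(\pi z/2)$ for $|z|\le1$ and $g(z)=0$ otherwise. Condition (A) holds for $r\ne\pm1$. Condition (B) holds for $|\theta|\le1$, with $L=\pi/2$ on $[-2,2]$ and $L=0$ elsewhere. Theorem 1 applies, with $J=\pi^2$.

Here the KL divergence between any two distinct conditional densities is infinite. An argument based on its quadratic expansion is therefore unavailable.

## V. Conclusions

Under (A) and (B), the small amplitude formula follows from a single scalar inequality. The contribution of each output to the MI is, to leading order, the variance of its likelihood divided by twice the largest value of that likelihood. Linearizing the likelihood produces the input covariance, and integrating over the outputs produces the Fisher information. The extension to all rescaled zero-mean inputs of finite power requires exactly the further condition (C). All statements concern a fixed number of channel uses, and we do not exchange the weak-signal limit with $n\to\infty$.

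## Appendix A: Mutual information for vanishing amplitude

**Lemma 1.** *Let $F$ be a random variable with $0\le a\le F\le b$, where $b>0$. Then*

$$0\le\operatorname{Ent}F-\frac{\operatorname{Var}F}{2b}\le\frac{(b-a)^3}{2b^2}. \tag{A1}$$

*Proof.* Write $F=b(1-U)$, so that $0\le U\le(b-a)/b\le1$. The series

$$(1-u)\ln(1-u)=-u+\sum_{k\ge2}\frac{u^k}{k(k-1)}$$

converges uniformly on $[0,1]$. Hence

$$\operatorname{Ent}F=b\operatorname{Ent}(1-U)=b\sum_{k\ge2}\frac{\langle U^k\rangle-\langle U\rangle^k}{k(k-1)}.$$

The term $k=2$ is $\operatorname{Var}F/(2b)$. For $k\ge3$, the numerator is nonnegative by Jensen's inequality and is at most $(b-a)^3/b^3$. Finally, $\sum_{k\ge3}1/[k(k-1)]=1/2$. ∎

*Proof of Theorem 1.* To obtain uniformity, it suffices to prove Eq. (5) along an arbitrary sequence of inputs with $\Delta\to0$. Put

$$j(r)=\frac{(\nabla f)^{\mathsf T}\mathbf C_\Theta\nabla f}{2f_0}$$

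where $f_0>0$, and $j(r)=0$ elsewhere. By Eqs. (3) and (4), $\int j\,dr=\frac12\operatorname{tr}[\mathbf J\mathbf C_\Theta]$ and $0\le j\le2L^2\Delta^2$.

Fix $r$, and let $a$ and $b$ be the infimum and supremum of $f(r|\theta)$ over $\|\theta-\theta_0\|\le\Delta$. If $b=0$, then $\operatorname{Ent}F_r=0$. Otherwise Eq. (A1), the bound $\operatorname{Var}F_r\le(b-a)^2$ and (B) give

$$0\le\operatorname{Ent}F_r\le\frac{(b-a)^2}{b}\le4\big(\sqrt b-\sqrt a\big)^2\le16L^2\Delta^2. \tag{A2}$$

If $f_0>0$, then (A) gives $F_r=f_0+(\Theta-\theta_0)^{\mathsf T}\nabla f+o(\Delta)$, uniformly in the value of $\Theta$. Thus $b\to f_0$, $b-a=O(\Delta)$ and $\operatorname{Var}F_r=2f_0\,j+o(\Delta^2)$. Equation (A1) becomes

$$\operatorname{Ent}F_r=j(r)+o(\Delta^2). \tag{A3}$$

If $f_0=0$, the same holds, because $\operatorname{Ent}F_r\le b=o(\Delta^2)$ by Eq. (A2) and (A).

So $\Delta^{-2}|\operatorname{Ent}F_r-j(r)|$ tends to zero for almost every $r$ and is bounded by $16L^2$. By dominated convergence its integral tends to zero. In view of Eq. (2), this proves Eq. (5). ∎

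## Appendix B: Mutual information for vanishing power

*Proof of Theorem 2.* For the lower bound, let $E$ be the event $\|X\|\le T$, with $T$ large. The chain rule gives $I(\Theta;R)\ge\Pr(E)\,I(\Theta;R\,|\,E)$. Theorem 1 with $\Delta=\varepsilon T$ therefore yields

$$\liminf_{\varepsilon\to0}\varepsilon^{-2}I(\Theta;R)\ge\tfrac12\Pr(E)\operatorname{tr}[\mathbf J\operatorname{Cov}(X|E)].$$

The right side tends to $\frac12\operatorname{tr}[\mathbf J\mathbf C_X]$ as $T\to\infty$.

For the upper bound we may discard the outputs with $f_0=0$, since by (C) they have probability zero under every input. We use the standard change of reference

$$\operatorname{Ent}F=\langle d(F,q)\rangle-d(\langle F\rangle,q)\le\langle d(F,q)\rangle$$

(cf. [6, 7]), with the choice $q=f_0+\varepsilon^2L^2$. By Eq. (2),

$$\varepsilon^{-2}I(\Theta;R)\le\langle G_\varepsilon(X)\rangle,\qquad G_\varepsilon(x)=\varepsilon^{-2}\int d(u,q)\,dr, \tag{B1}$$

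where $u=f(r|\theta_0+\varepsilon x)$.

Fix $x$. By (A), $u-q=\varepsilon\,x^{\mathsf T}\nabla f+o(\varepsilon)$. Since $d(u,q)=(1+o(1))(u-q)^2/(2q)$ as $u/q\to1$, we have

$$\varepsilon^{-2}d(u,q)\to\frac{(x^{\mathsf T}\nabla f)^2}{2f_0}.$$

For small $\varepsilon$, condition (B) gives $|\sqrt u-\sqrt q|\le(1+\|x\|)\varepsilon L$ and $\sqrt u\le(1+\|x\|)\sqrt q$. Using $\ln t\le t-1$, we obtain

$$d(u,q)\le(u-q)^2/q\le(2+\|x\|)^4\varepsilon^2L^2.$$

Dominated convergence in $r$ now gives $G_\varepsilon(x)\to\frac12x^{\mathsf T}\mathbf Jx$.

Finally, $q\ge f_0$ implies $d(u,q)\le d(u,f_0)+\varepsilon^2L^2$. By (C), for all $\varepsilon$ and $x$,

$$0\le G_\varepsilon(x)\le K\|x\|^2+\int L^2\,dr .$$

Dominated convergence in $x$ gives $\langle G_\varepsilon(X)\rangle\to\frac12\langle X^{\mathsf T}\mathbf JX\rangle=\frac12\operatorname{tr}[\mathbf J\mathbf C_X]$, since $X$ has zero mean. Together with Eq. (B1) and the lower bound, this proves Eq. (6). ∎
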